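# One Trajectory for All Noise Levels: Near-Optimal Information Scheduling in Quantum Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed-state ensemble has a least informative pure-state representation at each depolarizing noise level. Qian and Qian showed that from dimension three onward these optima need not lie on a common trajectory. We ask whether one trajectory can stay close to all of them. Every finite ensemble in dimension $d$ has a finite representation from which Brownian motion on pure states satisfies
$$J(\eta)\le C\,[S(\eta')+d\eta'/\eta]$$
for all noise levels $\eta,\eta'$ at once. Here $J$ is the information in the trajectory, $S$ is the static optimum, and $C$ depends only on the smallest prior probability. Every information target $\tau$ is therefore met, up to a constant, with $d/\tau$ times the statically required noise. This delay is optimal in order for every $d\ge3$, among all representations and refinements. The constant cannot be below $3/2$, however long the delay, and no constant works for trajectories that start at the static optimum. The proof rests on a dimension-free common factorization for a monotone chain of quadratic matrix inequalities.

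## 1 Introduction

An information schedule prescribes how much a diffusion trajectory should reveal about its source at every stage. In quantum diffusion the density operators do not determine this amount, because they admit many pure-state representations. Minimizing over representations separately at each noise level $\eta$ gives a static curve $S(\eta)$. For two sources it is the Belavkin–Staszewski (BS) information $B(\eta)$.

Qian and Qian [1] observed that a schedule must also be reachable. Their clock $V_\xi$ minimizes information over one source-blind step from a given representation $\xi$. They proved that binary qubit trajectories can follow $B$ exactly, and that this can fail in every dimension $d\ge3$.

We ask about the trajectory as a whole: *can the initial representation be chosen so that one trajectory is nearly optimal at every noise level?* One-step estimates do not settle this. An ensemble can carry information at many widely separated scales, and each scale may prefer a different decomposition. Weak noise cannot convert one decomposition into another, so a single choice must serve them all.

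Such a choice exists, and it requires no adaptive refinement. We start Brownian motion on pure states from a suitable finite representation and obtain
$$
S(\eta)\le J(\eta)\le C\left[S\!\left(\frac{\delta\eta}{d}\right)+\delta\right]
\qquad\text{for all }\eta,\delta\in(0,1).
$$
The constant depends on neither the dimension nor the number of scales.

**Contributions.**

- **Simultaneous scheduling.** We prove this bound for every finite source and every ensemble, with no spectral assumptions.
- **Necessity of both losses.** The delay $d/\delta$ is optimal in order. The constant is a cost of simultaneity: for an equiprobable binary source it can approach $1$ at one prescribed level, but must be at least $3/2$ along a trajectory. An exactly optimal start admits no constant.
- **A common factorization theorem.** The dual problem is a chain of Riccati-type inequalities. We show that they have a common solution up to an absolute constant.

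## 2 Related work

Matsumoto [2] characterized maximal $f$-divergences by optimal classical preparations. De Keijzer et al. [3] extended this to arbitrary laws on pure states. They propagate the initial optimizer through an unraveling and obtain decay estimates for the quantum divergence. We prove a comparison in the opposite direction, bounding the trajectory by the static curve. Theorem 6 shows that the initial optimizer cannot be used for this purpose.

The refinement model and the qualitative obstruction come from [1], whose general upper bound is $V_\xi(a)\le aJ(0)$. That bound does not involve the static curve at later times. Scheduling by Holevo information is studied in [4]. Vu and Rebentrost [5] analyze the Brownian unraveling of depolarization and its reversal.

Several ingredients have classical origins. Our coupling cost is modeled on Hellinger–Kantorovich transport [6]. Its use to control Hellinger distance after heat flow follows Luise and Savaré [7]. We use Wang's log-Harnack inequality [8] and the parallel sum of Anderson and Duffin [9]. The link between one quadratic matrix inequality and one Riccati inequality is standard [10]. Our level-by-level correction was suggested by the completion arguments of Arveson and Parrott [11,12]. Asking one solution to be near-optimal at every scale is familiar from incremental clustering [13].

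## 3 Trajectory model and static benchmark

The source $X$ takes $n$ values with probabilities $p_x\ge p_*>0$ and selects a state $\rho_x$ on $\mathbb C^d$. Write $\bar\rho=\sum_xp_x\rho_x$. Logarithms are natural, and scalars in matrix expressions denote multiples of the identity. The norms $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms.

Depolarization with retention $a$ is $\mathcal D_a(\rho)=a\rho+(1-a)/d$. We call $\eta=1-a$ the noise level.

**Definition 1 (Trajectory).** A trajectory is a process $(K_\eta)_{0\le\eta<1}$ of rank-one projectors with $\mathbb E[K_0\mid X=x]=\rho_x$. It evolves by Markov kernels that do not depend on $X$ and satisfy
$$
\mathbb E[K_{\eta_2}\mid K_{\eta_1}]=\mathcal D_{(1-\eta_2)/(1-\eta_1)}(K_{\eta_1}),\qquad \eta_1\le\eta_2 .
$$
Its information curve is $J(\eta)=I(X{:}K_\eta)$.

Each transition is a channel-compatible refinement in the sense of [1]. For an initial representation $\xi$, meaning the law of $(X,K_0)$, the clock $V_\xi(1-\eta)$ is the least information after one such transition.

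Let $S(\eta)$ be the infimum of $I(X{:}K)$ over pure-state records with $\mathbb E[K\mid X=x]=\mathcal D_{1-\eta}(\rho_x)$. It is nonincreasing, and
$$
S(\eta)\le V_\xi(1-\eta)\le J(\eta).
$$
For two sources, $S=B$ [1–3]. For equiprobable states $\sigma\pm\Delta$ with $\sigma\succ0$, this value is
$$
B=\operatorname{Tr}\big[\sigma\,g(\sigma^{-1/2}\Delta\sigma^{-1/2})\big],\qquad
g(u)=\tfrac12\sum_\pm(1\pm u)\log(1\pm u).
\tag{1}
$$
We will use $u^2/2\le g(u)\le u^2$.

Give the pure states the Fubini–Study distance $\arccos|\langle\phi,\psi\rangle|$. Expectations of traceless observables are eigenfunctions of the Laplacian with eigenvalue $-4d$; see [5]. Hence the heat kernel $\mathsf P_\eta$ at time $-\log(1-\eta)/(4d)$ refines $\mathcal D_{1-\eta}$. We call the resulting process the *Brownian trajectory*.

## 4 Simultaneous information scheduling

**Theorem 2 (One trajectory for all levels).** There is a constant $C$, depending only on $p_*$, with the following property. Every ensemble has a finite representation whose Brownian trajectory satisfies $J(0)\le CS(0)$ and
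$$
J(\eta)\le C\left[S(\eta')+\frac{d\eta'}{\eta}\right]
\qquad(0<\eta<1,\ \ 0\le\eta'\le1).
\tag{2}
$$

Section 6 describes the argument, and Appendices A–D give the proof. To express the result as a schedule, let
$$
\eta_{\rm st}(\tau)=\inf\{\eta:S(\eta)\le\tau\}
$$
be the noise that the static curve assigns to a target $\tau>0$.

**Corollary 3 (All targets at once).** For every $\tau>0$, the trajectory of Theorem 2 satisfies $J(\eta)\le2C\tau$ at every $\eta\in(0,1)$ with $\eta\ge(d/\tau)\,\eta_{\rm st}(\tau)$.

This follows by letting $\eta'$ decrease to $\eta_{\rm st}(\tau)$ in (2).

For three or more sources, $S$ cannot be replaced by the BS lower envelope. Take, with equal priors, two distinct pure qubit states near $|0\rangle$ and the state $\operatorname{diag}(1-\epsilon,\epsilon)$. Every representation has $J(0)\ge\frac23\log2$. The BS information tends to $O(\epsilon)$ as the two pure states approach $|0\rangle$.

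## 5 Sharpness of the delay and the constant

Throughout this section the source is an equiprobable bit, so $S=B$. The lower bounds allow arbitrary refinements.

**Theorem 4 (The delay is necessary).** Let $d\ge3$, $\alpha\ge1$ and $0<\tau\le1/(200\alpha)$. There are an ensemble with $\eta_{\rm st}(\tau)>0$ and a noise level
$$
\eta\ge\frac1{(300\alpha)^2}\cdot\frac d\tau\,\eta_{\rm st}(\tau)
$$
such that $V_\xi(1-\eta)>\alpha\tau$ for every representation $\xi$.

**Proof idea.** Encode the bit in two nearby pure qubit states, attach a maximally mixed system, and give this block a weight of order $\tau$. The static optimum can use all the noise added to the ensemble to hide the bit. A trajectory must hide the displacement of each branch using that branch's own noise. Appendix E turns this into a clipped linear witness.

At one prescribed level, a delay is the only loss.

**Proposition 5 (One target).** For each $\eta'\in(0,1]$, there is a finite representation whose Brownian trajectory satisfies
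$$
\sqrt{J(\eta)}\le\sqrt{B(\eta')}+5\sqrt{d\eta'/\eta}\qquad(0<\eta<1).
$$

This representation depends on $\eta'$, and the dependence cannot be removed.

**Theorem 6 (The cost of simultaneity).** Suppose that $\alpha_0,\alpha_1<\infty$ have the following property. For every $\delta>0$ there is $\Lambda\ge1$ such that every pair of qutrit states has a trajectory with
$$
J(0)\le\alpha_0B(0),\qquad J(\eta)\le\alpha_1B(\eta/\Lambda)+\delta\quad(0<\eta<1).
$$
Then $\alpha_0>1$ and
$$
(\alpha_0-1)(2\alpha_1-1)\ge1 .
$$

In particular, $C\ge3/2$ in Theorem 2. Also, a BS-optimal start ($\alpha_0=1$) is incompatible with any constant-factor guarantee of this form, whatever scheduler follows it. Both results are proved in Appendix E.

## 6 Multiscale couplings and duality

Brownian motion hides small displacements of pure states, while small changes of weight reveal little to begin with. The following cost accounts for both effects.

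**Definition 7 (Coupling).** A *term* is a pair $(b,\phi)$ with $b\in[-1,1]^n$ and $\phi=(\phi_x)_x\in(\mathbb C^d)^n$. A *coupling* of $(\rho_x)$ is a finite list of terms with
$$
\sum_{\text{terms}}(1+b_x)\phi_x\phi_x^*=\rho_x\qquad\text{for every }x.
$$
Its cost at scale $\nu\in(0,1]$ is
$$
c_\nu=\sum_{\text{terms}}\Big(|b|^2|\phi|^2+\min\{|\phi|^2,\ h(\phi)/\nu\}\Big),
\qquad h(\phi)=\sum_{x<x'}|\phi_x-\phi_{x'}|^2 .
$$

A coupling defines a finite representation, whose Brownian trajectory has $J(\eta)\le(8/p_*)\,c_{\eta/d}$ by Lemma 11. We compare this cost with the gap between arithmetic and harmonic means. For $s>0$, put
$$
H(s)=\Big(\sum_xp_x(\rho_x+s)^{-1}\Big)^{-1},\qquad
\gamma(s)=\operatorname{Tr}[\bar\rho+s-H(s)],
$$
$$
\beta(\nu)=\inf_{s>0}\,[\gamma(s)+ds/\nu].
$$
Lemma 12 bounds $\gamma$ by the static optimum. Theorem 2 then reduces to the following statement.

**Theorem 8 (One coupling for all scales).** Every ensemble has a coupling with $c_\nu\le C\beta(\nu)$ for all $\nu\in(0,1]$, where $C$ depends only on $p_*$.

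A dual certificate against Theorem 8 satisfies one quadratic matrix inequality per scale. A single inequality $b^2-bY+q\succeq0$, valid for all real $b$, is equivalent to a decomposition $Y=W+W^*$ with $W^*W\preceq q$. We need one decomposition for the whole chain.

**Theorem 9 (Common factorization).** There is an absolute constant $C_0\ge1$ with the following property. Let $Y$ and $Z_1\preceq\dots\preceq Z_L$ be Hermitian matrices, and let $1\ge\Lambda_1\ge\dots\ge\Lambda_L=0$. Suppose that
$$
bY\preceq Z_l+\Lambda_l+b^2\qquad(b\in[-1,1],\ 1\le l\le L).
\tag{3}
$$
Then $Y=F^*TF+W+W^*$, where $T$ is a Hermitian contraction and
$$
F^*F\preceq C_0(Z_l+2\Lambda_l),\qquad W^*W\preceq C_0(Z_l+2\Lambda_l)\qquad\text{for every }l.
$$

This lets us test the certificate against a relaxed coupling. In the relaxation, the numbers $b_x$ become matrices $A_x$ that need not respect the division into scales.

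**Proposition 10 (Relaxed coupling).** Let $\rho_x\succ0$ have arbitrary traces, let $s_1>\dots>s_L>0$, and let $0<\epsilon\le\frac12$. Put $e_k=\gamma(s_k)+ds_1$. There are matrices $M_x=[M_{x,1},\dots,M_{x,L}]$, with $d$ rows and common block sizes, and Hermitian matrices $A_x$ with $\|A_x\|\le2\epsilon$, such that for all $x,x',k$:

1. $D_x:=\rho_x-M_x(1+A_x)M_x^*\succeq0$ and $\operatorname{Tr}D_x\le Ce_1$;
2. $\|M_{x'}A_x\|_2^2\le Ce_1$;
3. $\sum_{l<k}\|M_{x,l}\|_2^2\le Ce_k$;
4. $\sum_{l\ge k}\|M_{x,l}-M_{x',l}\|_2^2\le8ds_k$.

Here $C$ depends only on $p_*$ and $\epsilon$.

At scale $k$, the earlier blocks thus have small weight, and the remaining blocks have small displacement.

## 7 Discussion and conclusion

A single trajectory can follow the whole static information curve, up to a constant factor and a delay of optimal order. Its dynamics is fixed, so all dependence on the ensemble lies in the initial representation. In general that representation must reveal more than the static minimum.

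Our constant is large and has not been optimized. Its best value for a fair bit remains open, as does the need for its dependence on $p_*$. The guarantee concerns information levels and does not equalize successive decrements. The initial record is finite, but later Brownian records have continuous laws. No result here relies on numerical computation.

## References

1. Q. Qian and Y. Qian. Channel-constrained information scheduling for quantum diffusion. arXiv:2609.26273.
2. K. Matsumoto. A new quantum version of $f$-divergence. arXiv:1311.4722.
3. R. de Keijzer, M. Ruibal Ortigueira, O. Tse, L. Visser and S. Kokkelmans. Strengthening the quantum data processing inequality for maximal $f$-divergences via unraveling. arXiv:2511.22976.
4. Q. Qian, J. Jin, S. Wang and Y. Qian. Information-calibrated quantum diffusion: aligning forward noise with reverse recoverability. arXiv:2608.14083.
5. D.-L. Vu and P. Rebentrost. Reverse quantum state diffusion from differential geometry. arXiv:2609.39861.
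6. M. Liero, A. Mielke and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.* 211 (2018).
7. G. Luise and G. Savaré. Contraction and regularizing properties of heat flows in metric measure spaces. *Discrete Contin. Dyn. Syst. S* 14 (2021).
8. F.-Y. Wang. Harnack inequalities on manifolds with boundary and applications. *J. Math. Pures Appl.* 94 (2010).
9. W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26 (1969).
10. J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control* 16 (1971).
11. W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.* 20 (1975).
12. S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.* 30 (1978).
13. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.* 32 (2003).
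14. D. Endres and J. Schindelin. A new metric for probability distributions. *IEEE Trans. Inf. Theory* 49 (2003).

## Appendix A. Information, heat flow and harmonic means

For finite measures, let $\mathsf H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Then $\mathsf H$ is a metric, and $\mathsf H^2$ is subadditive under sums of pairs. For a vector $\phi$, let $[\phi]$ be the point mass of weight $|\phi|^2$ at its ray. The representation defined by a coupling has conditional laws $\sum_{\text{terms}}(1+b_x)[\phi_x]$.

**Lemma 11.** For all vectors $\phi,\psi\in\mathbb C^d$,
$$
\mathsf H^2([\phi]\mathsf P_\eta,[\psi]\mathsf P_\eta)\le3d\,|\phi-\psi|^2/\eta .
\tag{4}
$$
The Brownian trajectory of a coupling satisfies $J(\eta)\le(8/p_*)\,c_{\eta/d}$.

*Proof.* On a closed manifold of nonnegative Ricci curvature, the log-Harnack inequality [8] gives
$$
D_{\rm KL}(p_t(u,\cdot)\,\|\,p_t(v,\cdot))\le\operatorname{dist}(u,v)^2/(4t),
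$$
where $p_t$ is the heat kernel of the Laplacian. Projective space has positive Ricci curvature, and here $4t\ge\eta/d$.

Let $\theta$ be the distance between the two rays. Since $\mathsf H^2\le D_{\rm KL}$ for probability measures, the left side of (4) is at most
$$
(|\phi|-|\psi|)^2+|\phi||\psi|\,\theta^2d/\eta .
$$
Now (4) follows from $|\phi-\psi|^2\ge2|\phi||\psi|(1-\cos\theta)\ge(8/\pi^2)|\phi||\psi|\theta^2$.

Multiplying $[\phi_x]$ by $1+b_x$ moves it by at most $|b_x||\phi_x|$ in $\mathsf H$. After heat flow, the contributions of one term to two sources are therefore at distance at most
$$
|b||\phi|+\sqrt{3\min\{|\phi|^2,\ h(\phi)d/\eta\}}.
$$
Square and sum over terms. The conditional laws $\mu_x$ of $K_\eta$ satisfy $\mathsf H^2(\mu_x,\mu_{x'})\le4c_{\eta/d}$.

With $\bar\mu=\sum p_x\mu_x$ and $f_x=d\mu_x/d\bar\mu\le1/p_*$, the $\chi^2$ bound gives
$$
J(\eta)\le\frac12\sum_{x,x'}p_xp_{x'}\!\int(f_x-f_{x'})^2d\bar\mu
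\le\frac2{p_*}\sum_{x,x'}p_xp_{x'}\mathsf H^2(\mu_x,\mu_{x'}).\qquad\square
$$

**Lemma 12.** The function $\gamma$ is nonincreasing, takes values in $[0,1]$, and is positive unless all $\rho_x$ coincide. With $C$ depending only on $p_*$,
$$
\gamma(s)\le C(1+ds)\,S\!\left(\frac{ds}{1+ds}\right).
$$

*Proof.* We use the variational formula
$$
\langle v,H(s)v\rangle=\min\Big\{\sum_xp_x\langle v_x,(\rho_x+s)v_x\rangle:\ \sum_xp_xv_x=v\Big\}.
\tag{5}
$$
It gives $s\preceq H(s)\preceq\bar\rho+s$, and $H(s')\succeq H(s)+s'-s$ for $s'\ge s$. The unique minimizer is $v_x=(\rho_x+s)^{-1}H(s)v$. Hence $H(s)=\bar\rho+s$ only if all $\rho_x$ coincide.

Take any representation $(\rho_x+s)/(1+ds)=\int f_x\,\psi\psi^*d\bar\mu$ with $\sum p_xf_x=1$. Put $\mathfrak h=(\sum p_x/f_x)^{-1}$, interpreted as zero if some $f_x$ vanishes. Cauchy–Schwarz in (5) gives $H(s)\succeq(1+ds)\int\mathfrak h\,\psi\psi^*d\bar\mu$. Thus
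$$
\gamma(s)\le(1+ds)\int(1-\mathfrak h)\,d\bar\mu .
$$

Let $\chi=\sum p_x(f_x-1)^2$. If some $f_x\le\frac12$, then $1-\mathfrak h\le1\le4\chi/p_*$. Otherwise
$$
1-\mathfrak h\le\mathfrak h^{-1}-1=\sum p_x(f_x-1)^2/f_x\le2\chi .
$$
Finally, $f_x\le1/p_*$ implies $\sum p_xf_x\log f_x\ge p_*\chi/2$. Integrate and minimize over representations. $\square$

## Appendix B. Proof of the common factorization

Write $\operatorname{Re}W=(W+W^*)/2$ and $\operatorname{Im}W=(W-W^*)/2i$. The main step improves a Riccati inequality by a bounded correction, however large $W$ is.

**Lemma 13.** Let $r>0$, $q\succeq r^2$ and $W^*W\preceq q$. Suppose that
$$
|\langle v,(\operatorname{Re}W)v\rangle|\le\tfrac12\langle v,qv\rangle^{1/2}\qquad\text{for all unit vectors }v.
$$
Then there is $W'$ with
$$
\operatorname{Re}W'=\operatorname{Re}W,\qquad\|W'-W\|\le r/18,\qquad W'^*W'\preceq q-r^2/324 .
$$

*Proof.* Rescale to $r=1$ and put $\Sigma=q-W^*W\succeq0$. For real $z$, the hypothesis gives
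$$
(z-W)^*(z-W)+\Sigma=z^2-2z\operatorname{Re}W+q\succeq\tfrac12(z^2+1).
\tag{6}
$$
We claim that every density matrix $\omega$ satisfies
$$
1\le18\|N\|_1+2\operatorname{Tr}\Sigma\omega,\qquad N:=\operatorname{Im}(W\omega).
\tag{7}
$$

By continuity, assume $\omega\succ0$. For $\delta>0$, set
$$
\Omega=\omega^{1/2},\qquad E=\Omega^{-1}W\Omega,\qquad
\Gamma=\Omega^{-1}(|N|+\delta)\Omega^{-1},\qquad R_z=(z-\operatorname{Re}E+i\Gamma)^{-1}.
$$
Since $\operatorname{Im}E=\Omega^{-1}N\Omega^{-1}$, the matrix $V=\Gamma^{-1/2}(\operatorname{Im}E)\Gamma^{-1/2}$ is a contraction. So is $\Gamma^{1/2}R_z\Gamma^{1/2}$, because its inverse is a Hermitian matrix plus $i$.

Put $G_z=\Omega R_z\Gamma^{1/2}$. From $z-E=R_z^{-1}-i(\Gamma+\operatorname{Im}E)$ we obtain
$$
(z-W)G_z=\Omega\Gamma^{1/2}\big[1-i(1+V)\Gamma^{1/2}R_z\Gamma^{1/2}\big].
$$
Therefore $\|(z-W)G_z\|_2^2\le9\operatorname{Tr}(|N|+\delta)$. By (6),
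$$
\|G_z\|_2^2\le\frac{18\operatorname{Tr}(|N|+\delta)}{1+z^2}+2\|\Sigma^{1/2}G_z\|_2^2 .
$$
The spectrum of $\operatorname{Re}E-i\Gamma$ lies in the open lower half-plane, so $\mathrm{p.v.}\!\int R_z\,dz=-i\pi$. Together with $R_z^*-R_z=2iR_z\Gamma R_z^*$, this gives $\int G_zG_z^*\,dz=\pi\omega$. Integrating the last display and letting $\delta\to0$ proves (7).

For Hermitian $\Psi$, we have $\operatorname{Tr}[\omega\,i(W^*\Psi-\Psi W)]=2\operatorname{Tr}\Psi N$. Its minimum over $\|\Psi\|\le9$ is $-18\|N\|_1$. By (7) and the minimax theorem, one such $\Psi$ satisfies
$$
i(W^*\Psi-\Psi W)\preceq-1+2\Sigma .
$$
Take $W'=W+it\Psi$ with $t=1/162$. Then
$$
W'^*W'\preceq q-\Sigma+t(-1+2\Sigma)+81t^2\preceq q-1/324.\qquad\square
$$

*Proof of Theorem 9.* All constants in this proof are absolute. For $r>0$, let $l(r)$ be the least index with $\Lambda_l\le r^2$, and put $q_r=Z_{l(r)}+2r^2$. By (3) and monotonicity,
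$$
q_r\succeq r^2,\qquad
q_{r'}\preceq q_r+2(r'^2-r^2)\ \ (r\le r'),\qquad
\pm rY\preceq q_r\ \ (r\le1).
\tag{8}
$$
Also $q_r\preceq Z_l+2r^2$ whenever $r^2\ge\Lambda_l$. It therefore suffices to obtain $F^*F\preceq Cq_r$ and $W^*W\preceq Cq_r$ for all $0<r\le1$.

*A limiting principle.* Let $r_j=r_0\theta^j$ with $0<\theta<1$. Suppose that $G_j^*G_j\preceq q_{r_j}$ and $\|G_{j+1}-G_j\|\le2r_j$. Then $G=\lim G_j$ exists, and $\|G-G_j\|\le2r_j/(1-\theta)$. Since $q_{r_j}\succeq r_j^2$, we get $G^*G\preceq C_\theta q_{r_j}$. For $r\in[r_{j+1},r_j]$, (8) gives $q_{r_j}\preceq(1+2\theta^{-2})q_r$. Hence $G^*G\preceq C'_\theta q_r$ for every $r\le r_0$.

*Construction of $F$.* Take $r_j=2^{-j}$ and $F_0=q_1^{1/2}$. With $q=q_{r_{j+1}}$, define
$$
F_{j+1}=F_j\,q^{1/2}(q+2r_j^2)^{-1/2}.
$$
Inductively $F_j^*F_j\preceq q_{r_j}\preceq q+2r_j^2$. Thus $F_{j+1}^*F_{j+1}\preceq q$ and
$$
\|F_{j+1}-F_j\|\le\|(q+2r_j^2)^{1/2}-q^{1/2}\|\le\sqrt2\,r_j .
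$$
The limit satisfies $\|F-F_0\|\le3$ and $F^*F\preceq Cq_r$ for $r\le1$. By (8), $Y=F_0TF_0$ for a Hermitian contraction $T$. Put $Y'=Y-F^*TF$.

*A bound on $Y'$.* Fix a unit vector $v$ and $r\le1$. Put $a=\langle v,q_rv\rangle\ge r^2$.

If $a\le1$, apply (8) at $r'=\sqrt a$ to get $|\langle v,Yv\rangle|\le3\sqrt a$. In this case also $|Fv|^2\le Ca\le C\sqrt a$.

If $a\ge1$, then $|F_0v|^2\le a+2\le3a$. Hence $|\langle v,Y'v\rangle|\le3(|F_0v|+|Fv|)\le C\sqrt a$.

Since $q_r\succeq q_1$ for $r\ge1$, we conclude that
$$
|\langle v,Y'v\rangle|\le C_1\langle v,q_rv\rangle^{1/2}\qquad\text{for all }r>0.
$$

*Construction of $W$.* Start with $W_0=Y'/(2C_1)$ and $r_0=\max\{1,\|W_0\|\}$, so that $W_0^*W_0\preceq q_{r_0}$. Set $r_{j+1}^2=(1-1/648)r_j^2$. Lemma 13 and (8) successively give matrices with the same real part, with $\|W_{j+1}-W_j\|\le r_j/18$, and with
$$
W_{j+1}^*W_{j+1}\preceq q_{r_j}-r_j^2/324\preceq q_{r_{j+1}}.
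$$
By the limiting principle, $W=C_1\lim W_j$ satisfies $W^*W\preceq Cq_r$ for $r\le1$. Finally, $W+W^*=Y'$. $\square$

## Appendix C. Construction of the relaxed coupling

We prove Proposition 10, identifying Hermitian matrices with their quadratic forms. Recall the Schur complement rule. If $P\succ0$, then a leading block of $P^{-1}$ is the inverse of the form obtained by minimizing $P$ over the remaining coordinates.

### C.1 A chain of covariances

Put $s_{L+1}=0$. For $v=(v_1,\dots,v_{L+1})\in(\mathbb C^d)^{L+1}$ and $1\le k\le L+1$, define
$$
R_{x,k}(v)=\langle v_k,(\rho_x+s_k)^{-1}v_k\rangle+\sum_{j<k}\frac{|v_j-v_{j+1}|^2}{s_j-s_{j+1}}.
$$
Minimizing $R_{x,k+1}$ over $v_{k+1}$ gives $R_{x,k}$. In particular, these forms increase with $k$.

The matrix $\Theta_x=R_{x,L+1}^{-1}$ is the covariance of a Gaussian chain. In this chain $v_{L+1}$ has covariance $\rho_x$, and $v_k-v_{L+1}$ has covariance $s_k$.

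Put $\sigma=\bar\rho+s_1$ and $\kappa=1/(p_*\epsilon^2)$. A $d\times d$ matrix added to a form acts on $v_1$. For $1\le k\le L$, define
$$
G_k=\sum_xp_xR_{x,k}-\sigma^{-1},\qquad
P_{x,k}=\sigma^{-1}+\kappa G_k+R_{x,L+1}-R_{x,k}.
$$
We have $G_1=H(s_1)^{-1}-\sigma^{-1}\succeq0$. The form $P_{x,1}$ is positive definite: its vanishing forces $v_1=0$ and then $R_{x,L+1}(v)=0$. Since $\kappa p_x\ge1$, the forms $P_{x,k}$ increase with $k$. Thus $T_{x,k}=P_{x,k}^{-1}$ decreases with $k$.

Minimizing $P_{x,k}$ over $v_{k+1},\dots,v_{L+1}$ leaves $\sigma^{-1}+\kappa G_k$. Hence **the leading $k\times k$ block of $T_{x,k}$ does not depend on $x$.**

Put $\Delta_k=\bar\rho+s_k-H(s_k)$, whose trace is $\gamma(s_k)$. Minimizing $\sum p_xR_{x,k}$ over $v_2,\dots,v_k$ leaves $(H(s_k)+s_1-s_k)^{-1}=(\sigma-\Delta_k)^{-1}$. The first diagonal block of $T_{x,k}$ is therefore
$$
t_k=\big[\sigma^{-1}+\kappa\big((\sigma-\Delta_k)^{-1}-\sigma^{-1}\big)\big]^{-1}.
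$$
Conjugate by $\sigma^{-1/2}$ and use $1-\kappa u\le\frac{1-u}{1+(\kappa-1)u}\le1$ on $[0,1)$. This gives
$$
\sigma-\kappa\Delta_k\preceq t_k\preceq\sigma .
\tag{9}
$$

Set $T_{x,L+1}=0$. The positive semidefinite matrices $T_{x,l}-T_{x,l+1}$ have a common leading $l\times l$ block. The first $l$ block rows of their square roots therefore differ by right unitaries. So we can choose square factors
$$
\mathbf M_{x,l}\mathbf M_{x,l}^*=T_{x,l}-T_{x,l+1}
$$
whose first $l$ block rows do not depend on $x$.

Let $\mathbf M_x=[\mathbf M_{x,1},\dots,\mathbf M_{x,L}]$, and define $M_x$ to be its last block row. Its first block row $U$ is common to all $x$, and $UU^*=t:=t_1$.

### C.2 The matrices $A_x$

Put $E_x=(\rho_x+s_1)^{-1}-\sigma^{-1}$. We claim that
$$
\pm E_x\preceq\epsilon\,t^{-1},\qquad tE_xtE_xt\preceq2(\sigma-t).
\tag{10}
$$
Both statements are invariant under congruence, so we may check them with $\sigma=1$.

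Write $a_x$ for the normalized $\rho_x+s_1$, and put $f_x=a_x^{-1}-2+a_x\succeq0$. Since $\sum p_xa_x=1$,
$$
t^{-1}=1+\kappa\sum_{x'}p_{x'}f_{x'}\succeq1+\epsilon^{-2}f_x .
$$
Functional calculus in $a_x$ gives $E_x^2=f_xa_x^{-1}\preceq f_x(2+f_x)$. Consequently
$$
|E_x|\preceq\sqrt{2f_x}+f_x\preceq\epsilon(1+\epsilon^{-2}f_x),
$$
which proves the first claim. For the second,
$$
E_xtE_x\preceq E_x^2(1+f_x)^{-1}\preceq2f_x\preceq2(t^{-1}-1).
$$
Multiply by $t$ on both sides and use $t-t^2\preceq1-t$.

Let $\Xi_x=U^*E_xU$ and define $1+A_x=(1+\Xi_x)^{-1}$. By (10), $\|\Xi_x\|\le\epsilon$. Hence $\|A_x\|\le2\epsilon$, $A_x^2\preceq4\Xi_x^2$ and $1+A_x\succeq\frac12$.

Since $\mathbf M_x\mathbf M_x^*=P_{x,1}^{-1}$, direct multiplication gives
$$
\widetilde\Theta_x:=\mathbf M_x(1+A_x)\mathbf M_x^*=(P_{x,1}+E_x)^{-1}=(R_{x,L+1}+\kappa G_1)^{-1}\preceq\Theta_x .
\tag{11}
$$
In particular, $\mathbf M_x\mathbf M_x^*\preceq2\Theta_x$.

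### C.3 The four estimates

Under any covariance $0\preceq N\preceq2\Theta_x$, we have
$$
\mathbb E|v_{L+1}-v_k|^2\le2ds_k,\qquad
\mathbb E|v_{L+1}|^2\le2\,\mathbb E|v_1|^2+4ds_1 .
\tag{12}
$$

For (4), the $k$th block rows of $\mathbf M_{x,l}$ and $\mathbf M_{x',l}$ agree when $l\ge k$. Apply the first inequality in (12) to both sources.

For (3), take $N=T_{x,1}-T_{x,k}$. By (9), its first block has trace at most $\kappa\gamma(s_k)$.

For (2), equations (9) and (10) give
$$
\|UA_x\|_2^2\le4\operatorname{Tr}(tE_xtE_xt)\le8\kappa\gamma(s_1).
$$
In addition, $\|(M_{x'}-U)A_x\|_2^2\le2ds_1$ by (12).

For (1), $D_x$ is the last diagonal block of $\Theta_x-\widetilde\Theta_x$, which is positive semidefinite by (11). The first block of $\widetilde\Theta_x$ is $((\rho_x+s_1)^{-1}+\kappa G_1)^{-1}$. By convexity of the matrix inverse, its average over $x$ is at least
$$
(\sigma^{-1}+(\kappa+1)G_1)^{-1}\succeq\sigma-(\kappa+1)\Delta_1 ,
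$$
where we used (9) with $\kappa+1$ in place of $\kappa$. The first block of $\Theta_x-\widetilde\Theta_x$ thus has trace at most $(\kappa+1)\gamma(s_1)/p_*$. Apply (12). $\square$

## Appendix D. Proof of simultaneous scheduling

*Proof of Theorem 8.* If all $\rho_x$ coincide, a common decomposition has zero cost. Otherwise Lemma 12 gives $0<\beta(1)\le\beta(\nu)\le1$. The function $\beta$ is nonincreasing. It is continuous because it is concave in $1/\nu$.

**Step 1: separation.** Fix $1\ge\nu_1>\dots>\nu_L>0$ and write $\beta_k=\beta(\nu_k)$. Consider all pairs $((\rho'_x),(t_k))$ such that the positive semidefinite matrices $\rho'_x$ have a coupling with $c_{\nu_k}\le t_k$ for every $k$. These pairs form a convex cone.

By Carathéodory's theorem, $nd^2+L$ terms suffice. The inequality $1\le2(1+b_x)+4b_x^2$ gives
$$
\sum_{\text{terms}}|\phi|^2\le2\sum_x\operatorname{Tr}\rho'_x+4c_\nu .
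\tag{13}
$$
Hence the cone is closed.

Suppose that it does not contain $((\rho_x),(C\beta_k))$. Separation gives Hermitian $Y_x$ and $\lambda_k\ge0$ such that every term satisfies
$$
\sum_x(1+b_x)\langle\phi_x,Y_x\phi_x\rangle\le\sum_k\lambda_kc_{\nu_k}(b,\phi),
\tag{14}
$$
while
$$
\sum_x\operatorname{Tr}Y_x\rho_x>C\sum_k\lambda_k\beta_k .
\tag{15}
$$
Some coupling of $(\rho_x)$ exists, so $\lambda\ne0$. Normalize $\sum\lambda_k=1$. Taking $b=0$ and only one nonzero $\phi_x$ in (14) shows that $Y_x\preceq1$.

**Step 2: factorization.** Let $\mathbb Y_x$ act as $Y_x$ on the $x$th summand of $(\mathbb C^d)^n$ and as zero on the others. Regard $h$ as a matrix, and put
$$
Z_l=-\sum_x\mathbb Y_x+\Big(\sum_{k\le l}\frac{\lambda_k}{\nu_k}\Big)h,\qquad
\Lambda_l=\sum_{k>l}\lambda_k .
$$
In (14), take $b$ supported on one coordinate $x$. Bound the minimum in the cost by $h(\phi)/\nu_k$ for $k\le l$ and by $|\phi|^2$ for $k>l$. This gives (3) for $\mathbb Y_x$, so Theorem 9 applies to each $x$.

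**Step 3: testing the certificate.** Set $s_k=\nu_k(\beta_k+\beta(1))/d$. These numbers decrease strictly, because $\nu\beta(\nu)$ is nondecreasing in $\nu$. Near-minimizers in the definition of $\beta_k$ are at most $s_k$, so $\gamma(s_k)\le\beta_k$. Therefore
$$
ds_k/\nu_k\le2\beta_k,\qquad e_1\le e_k\le3\beta_k .
\tag{16}
$$
Adding a small multiple of the identity to every $\rho_x$ preserves (15) and does not increase $\gamma$. We may thus assume $\rho_x\succ0$.

Apply Proposition 10 with $\epsilon=1/(4nC_0)$. Stack the $M_x$ vertically to form $\mathbb M=[\mathbb M_1,\dots,\mathbb M_L]$, and set
$$
Q=\sum_l\operatorname{Tr}[(Z_l+2\Lambda_l)\mathbb M_l\mathbb M_l^*]\ge0 .
$$
Let $F,W$ be the factors of $\mathbb Y_x$. They are the same for every $l$, so $\|F\mathbb M\|_2^2$ and $\|W\mathbb M\|_2^2$ are at most $C_0Q$. It follows that
$$
\operatorname{Tr}(Y_xM_xA_xM_x^*)\le2\epsilon C_0Q+2\sqrt{C_0Q}\,\|\mathbb MA_x\|_2
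\le\frac Qn+2nC_0\|\mathbb MA_x\|_2^2 .
$$
Substitute $\rho_x=M_xM_x^*+M_xA_xM_x^*+D_x$ and sum over $x$. The terms $\operatorname{Tr}(Y_xM_xM_x^*)$ cancel against those in $Q$, leaving
$$
\begin{aligned}
\sum_x\operatorname{Tr}Y_x\rho_x\le{}&\sum_k\lambda_k\Big[\frac1{\nu_k}\sum_{l\ge k}\sum_{x<x'}\|M_{x,l}-M_{x',l}\|_2^2+2\sum_{l<k}\|\mathbb M_l\|_2^2\Big]\\
&+\sum_x\big(2nC_0\|\mathbb MA_x\|_2^2+\operatorname{Tr}D_x\big).
\end{aligned}
$$
By Proposition 10, (16) and $n\le1/p_*$, this is at most $C'\sum\lambda_k\beta_k$, where $C'$ depends only on $p_*$. For $C=C'$, this contradicts (15). The theorem therefore holds on every finite set of scales.

**Step 4: all scales.** Fix $\nu_0\in(0,1)$. For $0\le j\le\lceil\log_2(1/\beta(1))\rceil$, select the least $\nu\in[\nu_0,1]$ with $\beta(\nu)\le2^j\beta(1)$. Every $\nu\in[\nu_0,1]$ then has a selected point $\nu'\le\nu$ with $\beta(\nu')\le2\beta(\nu)$.

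Since $c_\nu$ is nonincreasing, the coupling for the selected points satisfies $c_\nu\le2C'\beta(\nu)$ on $[\nu_0,1]$. Its number of terms is bounded independently of $\nu_0$, and its terms are bounded by (13). A subsequential limit as $\nu_0\to0$ is the required coupling. $\square$

*Proof of Theorem 2.* Theorem 8 and Lemma 11 give $J(\eta)\le C\beta(\eta/d)$.

For $0<\eta'\le\frac12$, choose $s$ with $ds=\eta'/(1-\eta')\le2\eta'$. Lemma 12 yields
$$
\beta(\eta/d)\le2CS(\eta')+2d\eta'/\eta .
$$
For $\eta'>\frac12$, use $\beta\le1\le2d\eta'/\eta$. The case $\eta'=0$ follows by letting $\eta'\to0$ and using $S(\eta')\le S(0)$.

Finally, mutual information is lower semicontinuous under weak convergence. Hence $J(0)\le\liminf_{\eta\to0}J(\eta)\le CS(0)$. $\square$

## Appendix E. Proofs of the sharpness results

For an equiprobable bit, write the conditional laws of a record as $d\mu_\pm=(1\pm u)\,d\bar\mu$. Its information is $I=\int g(u)\,d\bar\mu$, and
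$$
\tfrac12\int u^2d\bar\mu\le I\le\int u^2d\bar\mu\le\mathsf H^2(\mu_+,\mu_-).
\tag{17}
$$
Below, $\mathsf X$ is the first Pauli matrix.

### E.1 Proof of Theorem 4

Put
$$
k=\lfloor(d-1)/2\rfloor\ge d/4,\qquad w=200\alpha\tau,\qquad m=\frac w{8d},\qquad\eta=m^2d=\frac{wm}8 .
$$
Let $\psi_\pm$ be the qubit states with Bloch vectors $(\pm m,0,\sqrt{1-m^2})$. On $\mathbb Ce_0\oplus(\mathbb C^2\otimes\mathbb C^k)\subseteq\mathbb C^d$, define
$$
\rho_\pm=(1-w)e_0e_0^*+w\,\psi_\pm\psi_\pm^*\otimes\mathbb I_k/k .
$$
Their half-difference has $\operatorname{Tr}\Delta^2=w^2m^2/(2k)$. The average state at noise $\eta'$ is at least $\eta'/d$, so (1) gives $B(\eta')\le2w^2m^2/\eta'$. Therefore
$$
\eta_{\rm st}(\tau)\le2w^2m^2/\tau\le(300\alpha)^2\tau\eta/d .
$$

Now take any representation and any refinement at noise $\eta$. Given $X=\pm$, the initial vector lies in the support of $\rho_\pm$. It therefore has the form $\phi=ze_0+\psi_\pm\otimes v$, with $\mathbb E_\pm|v|^2=w$.

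Write the output as $\phi'=c\phi+\zeta$ with $\zeta\perp\phi$. Channel compatibility gives
$$
\mathbb E[\zeta\zeta^*\mid\phi]=m^2(1-\phi\phi^*).
$$
Let $O=\mathsf X\otimes\mathbb I_k$, extended by zero. Split $f=\langle\phi',O\phi'\rangle$ as $G+R$, where
$$
G=|c|^2\langle\phi,O\phi\rangle+2\operatorname{Re}\big(\bar c\langle O\phi,\zeta\rangle\big),\qquad R=\langle\zeta,O\zeta\rangle .
$$
Since $\langle\phi,O\phi\rangle=\pm m|v|^2$ and $|O\phi|=|v|$,
$$
\mathbb E_\pm f=\pm(1-\eta)wm,\qquad\mathbb E_\pm G^2\le10wm^2,\qquad\mathbb E_\pm|R|\le\eta .
$$

Let $F$ be $f$ clipped to $[-10m,10m]$. Pointwise,
$$
|f-F|\le|R|+G^2/(40m),\qquad F^2\le2G^2+20m|R| .
$$
Hence $\pm\mathbb E_\pm F\ge wm/2$ and $\mathbb E_\pm F^2\le23wm^2$. By (17) and Cauchy–Schwarz,
$$
I\ge\frac{(\int uF\,d\bar\mu)^2}{2\int F^2d\bar\mu}\ge\frac w{184}>\alpha\tau .
$$
Data processing now gives $S(0)\ge w/184>\tau$. Weak compactness and lower semicontinuity of information then imply $\eta_{\rm st}(\tau)>0$. $\square$

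### E.2 Proof of Proposition 5

Let $\mu'_\pm=\sum_j[\phi'_{\pm,j}]$ be a finite BS-optimal representation of $\rho'_\pm=\mathcal D_{1-\eta'}(\rho_\pm)$. Put
$$
\phi_{\pm,j}=\rho_\pm^{1/2}(\rho'_\pm)^{-1/2}\phi'_{\pm,j}.
$$
Then $\mu_\pm=\sum_j[\phi_{\pm,j}]$ represents $\rho_\pm$. Since $\rho_\pm$ and $\rho'_\pm$ commute,
$$
\sum_j|\phi_{\pm,j}-\phi'_{\pm,j}|^2=\|\rho_\pm^{1/2}-(\rho'_\pm)^{1/2}\|_2^2\le\|\rho_\pm-\rho'_\pm\|_1\le2\eta'.
$$
By (4), $\mathsf H^2(\mu_\pm\mathsf P_\eta,\mu'_\pm\mathsf P_\eta)\le6d\eta'/\eta$.

The information of an equiprobable pair is its Jensen–Shannon divergence, whose square root is a metric [14]. The triangle inequality, data processing and (17) give
$$
\sqrt{J(\eta)}\le\sqrt{B(\eta')}+2\sqrt{6d\eta'/\eta}.\qquad\square
$$

### E.3 Proof of Theorem 6

Fix $0<\kappa<1$, $\delta>0$ and the corresponding $\Lambda$. Let $\rho^0_\pm=\frac12(1\pm\kappa\mathsf X)$ on $\operatorname{span}(e_0,e_1)\subset\mathbb C^3$. For small $\epsilon>0$, put $\rho_\pm=V_\pm\rho^0_\pm V_\pm^*$, where
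$$
V_\pm e_0=e_0,\qquad V_\pm e_1=\cos\epsilon\,e_1\pm\sin\epsilon\,e_2 .
$$
Take a trajectory satisfying the hypothesis.

*The initial level.* The two supports meet only in the ray of $e_0$, so every other initial state reveals $X$. Both density operators admit mass $(1-\kappa^2)/2$ at $e_0$. Hence $B(0)\le\frac12(1+\kappa^2)\log2$.

Let $m_\epsilon$ be the average initial mass of the trajectory at $e_0$. Since $J(0)\ge(1-m_\epsilon)\log2$,
$$
1-2m_\epsilon\le y:=\alpha_0(1+\kappa^2)-1 .
\tag{18}
$$

*The static value at a later level.* Consider $\mathcal D_{1-\epsilon/\Lambda}(\rho_\pm)-(1-\sqrt\epsilon)\rho^0_\pm$. Its upper $2\times2$ block is $\sqrt\epsilon\,\rho^0_\pm+O(\epsilon)$. Its off-diagonal block is $O(\epsilon)$, and its last diagonal entry is at least $\epsilon/(3\Lambda)$. It is therefore positive for small $\epsilon$. By convexity of information,
$$
B(\epsilon/\Lambda)\le g(\kappa)+\sqrt\epsilon\log2 .
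$$

*The trajectory at that level.* Let $\epsilon\to0$ along a subsequence on which the initial laws converge weakly to $\mu_\pm$. The laws of $K_\epsilon$ have the same limits, because $\mathbb E[1-\operatorname{Tr}K_0K_\epsilon]\le\epsilon$. Lower semicontinuity and (17) give
$$
\tfrac12\int u^2d\bar\mu\le\alpha_1g(\kappa)+\delta .
\tag{19}
$$
The limit laws represent $\rho^0_\pm$. Writing $\psi_j=\langle e_j,\psi\rangle$, we have
$$
\int u\,\psi_0\bar\psi_1\,d\bar\mu=\frac\kappa2,\qquad
\int|\psi_1|^2d\bar\mu=\frac12,\qquad
\int_{\psi\ne e_0}|\psi_0|^2d\bar\mu\le\frac y2 .
$$
The last inequality follows from (18), since the mass of a closed set cannot drop in a weak limit.

The first integrand vanishes at $e_0$. Two applications of Cauchy–Schwarz therefore give $y>0$ and
$$
\int u^2|\psi_1|^2d\bar\mu\ge\frac{\kappa^2}{2y},\qquad
\int u^2|\psi_0|^2d\bar\mu\ge\frac{\kappa^2}2 .
$$
Add these bounds, substitute in (19), and let $\delta\to0$:
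$$
1+\frac1{\alpha_0(1+\kappa^2)-1}\le\frac{4\alpha_1g(\kappa)}{\kappa^2}.
$$
As $\kappa\to0$, the right side tends to $2\alpha_1$. Thus $\alpha_0>1$ and $(\alpha_0-1)(2\alpha_1-1)\ge1$. $\square$
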